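\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.65cm,right=2.65cm,top=3.2cm,bottom=3.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\sfq}{\mathsf{q}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\numberwithin{equation}{section}

\title[Dependence on $p$ of the decay rate]{Dependence on $p$ of the $L^p$ decay rate of one dimensional wave equations damped by a measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

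\begin{document}

\begin{abstract}
We study the best exponential decay rate $\gamma_p$, in the $L^p$-framework, of the wave equation on an interval damped by a finite non-negative measure without atoms. For the Dirichlet boundary condition and a time-independent damping, $\gamma_p$ is a concave function of $1/p$, symmetric about $1/2$. We show that every continuous non-negative function with these two properties is a uniform limit of rescaled decay rates. For the Dirichlet and Neumann boundary conditions, we also characterize, for each $1\le p\le+\infty$, the measures for which $\gamma_p>0$. For the middle-thirds Cantor measure, $\gamma_p$ is a positive constant for $1<p<+\infty$ and vanishes for $p=1$ and $p=+\infty$.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

This paper concerns the way in which the decay rate of a damped string depends on the exponent $p$ used to measure it. Let $\mu$ be a non-zero, finite, non-negative Borel measure on $[0,1]$ \emph{without atoms}, and let $a$ be a Borel function on $\mR_+\times[0,1]$ with $0\le a\le\Lambda$. These assumptions are in force throughout. We consider
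\be\label{Sys-W}
\partial_{tt}u-\partial_{xx}u+a\,\partial_tu\,\mu=0\quad\mbox{ in }\mR_+\times(0,1),
\ee
together with either the
\be\label{Dirichlet}
\mbox{Dirichlet boundary condition: } u(t,0)=u(t,1)=0,
\ee
or the
\be\label{Neumann}
\mbox{Neumann boundary condition: } \partial_xu(t,0)=\partial_xu(t,1)=0.
\ee
The size of a solution is measured through its Riemann invariants:
$$
\rho=u_x+u_t,\qquad \xi=u_x-u_t,\qquad E_p(t)=\Big(\|\rho(t,\cdot)\|_{L^p(0,1)}^p+\|\xi(t,\cdot)\|_{L^p(0,1)}^p\Big)^{1/p},
$$
and $E_\infty(t)=\big\||u_t(t,\cdot)|+|u_x(t,\cdot)|\big\|_{L^\infty(0,1)}$. These quantities do not increase in time. For $1\le p\le+\infty$, the \emph{decay rate} $\gamma_p$ is the supremum of the $\gamma\ge0$ for which there is a constant $C$ such that
$$
E_p(t)\le Ce^{-\gamma(t-s)}E_p(s)
$$
for all $t\ge s\ge0$ and all solutions starting at time $s$. The notion of solution is given in Section~\ref{sect-WP}.

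\medskip
When $\mu$ is the Lebesgue measure, \eqref{Sys-W} is the usual wave equation with a bounded damping. Its study in the $L^p$-framework goes back to Haraux \cite{Haraux09}, and Kafnemer, Mebkhout, Jean, and Chitour \cite{KMJC} obtained exponential decay for a damping which is active near an endpoint. Chitour and Nguyen \cite{CN} proved that $\gamma_p>0$ for $1<p<+\infty$, under \eqref{Dirichlet} or \eqref{Neumann}, as soon as $a$ is bounded below by a positive constant on $\mR_+\times I$ for some interval $I$. Their rate depends on $p$, and their argument leaves out $p=1$ and $p=+\infty$.

Measures are natural coefficients here, since a dilation of $(t,x)$ preserves the total mass of the damping. They have been studied in the $L^2$-framework, mostly in the form of pointwise dampers, see, e.g., \cite{BRT,AHT}. As for the role of $p$, the growth of autonomous linear hyperbolic systems with regular coefficients is governed in $L^p$ by their spectrum \cite{NRL}. For quasilinear systems, Coron and Nguyen \cite{CoronNg} showed that stability depends on the norm. In harmonic analysis, it is known that the spectrum in $L^p$ of the convolution by a singular measure can depend on $p$, see Wiener and Pitt \cite{WP}, Zafran \cite{Zafran}, and Sarnak \cite{Sarnak}. We do not know of an earlier example of a non-negative damping of finite mass, for the uniform string, whose decay rate depends on $p$.

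\medskip
We ask whether the two features of \cite{CN} just recalled, the dependence on $p$ and the loss of the endpoints, can belong to the equation itself. \emph{Which functions $p\mapsto\gamma_p$ can a damping produce?} Interpolation and duality impose two constraints. Our first result says that, for large rates and to leading order, there is no other one.

\begin{theorem}\label{thm-profile}
Consider \eqref{Sys-W} and \eqref{Dirichlet} with $a\equiv1$.
\begin{enumerate}
\item[(i)] For every $\mu$, the function $1/p\mapsto\gamma_p$ is finite and concave on $[0,1]$, and symmetric about $1/2$.
\item[(ii)] Let $\varphi:[0,1]\to[0,+\infty)$ be continuous, concave, and symmetric about $1/2$, and let $\eps>0$. For every sufficiently large $G$, there is a finite measure $\mu\ge dx$ without atoms such that
$$
\left|\frac{\gamma_p}{G}-\varphi\Big(\frac1p\Big)\right|\le\eps\quad\mbox{ for all }1\le p\le+\infty.
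$$
\end{enumerate}
\end{theorem}

Let $p'$ denote the conjugate exponent of $p$. In the setting of Theorem~\ref{thm-profile}, assertion (i) gives
$$
\frac{2}{\max\{p,p'\}}\,\gamma_2\le\gamma_p\le\gamma_2,
$$
and (ii) shows that neither constant can be improved, for any $p$. The dampings in (ii) are at least $1$ on the whole interval, so boundedness is the only assumption of \cite{CN} that they violate.

\medskip
We next determine when $\gamma_p>0$. Set $\mT=\mR/2\mZ$ and $M=\mu([0,1])$, and define a symmetric probability measure $\nu$ on $\mT$ by
\be\label{def-nu}
\int_\mT\phi\,d\nu=\frac1{2M}\int_0^1\big(\phi(2x)+\phi(-2x)\big)\,\mu(dx).
\ee
Its Fourier coefficients are $\hat\nu(n)=M^{-1}\int_0^1\cos(2\pi nx)\,\mu(dx)$. Its convolution powers are denoted by $\nu^{*n}$.

\begin{theorem}\label{thm-criteria}
Assume that $a\ge\lambda$ for some $\lambda>0$.
\begin{enumerate}
\item[(i)] Let $1<p<+\infty$. Then $\gamma_p>0$ if and only if
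$$
\inf_{n\ge1}\int_0^1\sin^2(\pi nx)\,\mu(dx)>0\ \mbox{ under \eqref{Dirichlet}},\qquad
\inf_{n\ge1}\int_0^1\cos^2(\pi nx)\,\mu(dx)>0\ \mbox{ under \eqref{Neumann}}.
$$
\item[(ii)] Let $p=1$ or $p=+\infty$. Under \eqref{Dirichlet}, $\gamma_p>0$ if and only if some $\nu^{*n}$ is not singular with respect to the Lebesgue measure. Under \eqref{Neumann}, $\gamma_p>0$ if and only if some even power and some odd power of $\nu$ are not mutually singular.
\item[(iii)] If the condition in {\rm (ii)} fails, then there is a solution with $E_\infty(t)=1$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

For $p=2$, assertion (i) is an instance of the known equivalence between stabilization and observability \cite{Haraux89,AT}. The main point of the theorem is that the endpoints obey a different criterion.

\medskip
The dependence on $p$ disappears when the convolution by $\nu$ improves integrability. No lower bound on $a$ is needed for this.

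\begin{theorem}\label{thm-constant}
Consider \eqref{Sys-W} with \eqref{Dirichlet} or \eqref{Neumann}.
\begin{enumerate}
\item[(i)] If $f\mapsto\nu*f$ is bounded from $L^2(\mT)$ to $L^q(\mT)$ for some $q>2$, then $\gamma_p=\gamma_2$ for $1<p<+\infty$.
\item[(ii)] If $\hat\nu(n)=O(|n|^{-\alpha})$ for some $\alpha>0$, then $\gamma_p=\gamma_2$ for $1\le p\le+\infty$.
\end{enumerate}
\end{theorem}

Assertion (ii) applies to the Lebesgue measure, so a bounded damping cannot produce a rate which depends on $p$. Cantor measures lie between this case and the one of Theorem~\ref{thm-profile}. For $0<r<1/2$, let $\mu_r$ be the law of $(1-r)\sum_{k\ge0}\epsilon_kr^k$, where the $\epsilon_k$ are independent and uniform in $\{0,1\}$. Thus $\mu_{1/3}$ is the middle-thirds Cantor measure.

\begin{corollary}\label{cor-Cantor}
Let $\mu=\mu_r$ and $a\ge\lambda>0$, and consider \eqref{Dirichlet} or \eqref{Neumann}. Then $\gamma_p=\gamma_2>0$ for $1<p<+\infty$. Moreover,
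\begin{enumerate}
\item[(i)] $\gamma_1=\gamma_\infty=\gamma_2$ for all $r$ outside a set of Hausdorff dimension zero;
\item[(ii)] $\gamma_1=\gamma_\infty=0$ if $1/r$ is an integer and, under \eqref{Dirichlet}, if $1/r$ is a Pisot number.
\end{enumerate}
\end{corollary}

For the middle-thirds damping, all the energies $E_p$ with $1<p<+\infty$ therefore decay at the same exponential rate, while $E_\infty$ is conserved along some non-trivial solutions.

\medskip
Our analysis starts from a representation of the solutions by broken characteristics, in the spirit of Kac \cite{Kac}. A turn at the point $x$ shifts a wave by $\pm2x$, which explains the role of $\nu$. Theorem~\ref{thm-criteria}(ii) then follows from Doeblin's argument, as for random walks on compact groups \cite{Bhattacharya}. Theorem~\ref{thm-constant} adapts the principle that an $L^p$-improving operator has the same spectrum for all $1<p<+\infty$; see \cite{GHR} for such measures.

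The proof of Theorem~\ref{thm-profile} uses the damping $2/(x+b)$ of Castro and Cox \cite{CC}, whose decay rate is arbitrarily large for small $b$. We replace small portions of it by random singular measures carried by very thin sets. Randomness makes the perturbation small as a Fourier multiplier, and an identity along the characteristics turns this into a lower bound for $\gamma_p$. Thinness keeps a part of the wave concentrated after many reflections, and this gives an upper bound. The two bounds agree to leading order for all $p$ at once.

We do not determine which functions are \emph{exactly} equal to some $p\mapsto\gamma_p$. Measures with atoms and the dynamic boundary condition of \cite{CN} are not considered.

\medskip
The paper is organized in the following way. Section~\ref{sect-WP} contains the well-posedness and the representation formula. Three lemmas are established in Section~\ref{sect-Lemmas} and are combined in Section~\ref{sect-profile} to prove Theorem~\ref{thm-profile}. Theorem~\ref{thm-criteria} is proved in Section~\ref{sect-criteria}. Theorem~\ref{thm-constant} and Corollary~\ref{cor-Cantor} are proved in Section~\ref{sect-constant}.

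\section{The well-posedness and a representation formula}\label{sect-WP}

Set $c=1$ under \eqref{Dirichlet} and $c=-1$ under \eqref{Neumann}. In terms of the Riemann invariants, \eqref{Sys-W} reads
\be\label{Sys-H}
\rho_t-\rho_x=-\tfrac12a(\rho-\xi)\mu,\qquad \xi_t+\xi_x=\tfrac12a(\rho-\xi)\mu,\qquad \xi=c\rho\ \mbox{ at }x=0,1.
\ee
Extend $\mu$ and $a(t,\cdot)$ to $\mR$ so that they are even and $2$-periodic. For $0<x<1$, set $W(t,x)=\xi(t,x)$ and $W(t,-x)=c\rho(t,x)$. Then \eqref{Sys-H} becomes a single equation on $\mT$:
$$
W_t+W_x=\tfrac12aV\mu,\qquad\mbox{ where } V(t,x)=cW(t,-x)-W(t,x).
$$
We have $E_p(t)=\|W(t,\cdot)\|_p$. Here and below, $\|\cdot\|_p$ denotes the norm of $L^p(\mT)$ and also the operator norm on this space.

\begin{definition}
Let $s\ge0$ and let $W_0$ be a bounded Borel function on $\mT$. A (broad) solution starting from $W_0$ at time $s$ is a locally bounded Borel function $W$ on $[s,+\infty)\times\mT$ such that, for all $(t,x)$,
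\be\label{def-sol}
W(t,x)=W_0(x-t+s)+\frac12\int_{x-t+s}^x(aV)(t-x+z,z)\,\mu(dz).
\ee
\end{definition}

Since $\mu$ has no atoms, $W$ is continuous and locally of bounded variation along each characteristic, and the usual chain rule applies there. Also, $x\mapsto W(\cdot,x)$ is continuous with values in $L^1_{loc}$. By \eqref{Sys-H}, $\partial_t(\rho+\xi)=\partial_x(\rho-\xi)$, so there is a locally Lipschitz function $u$ with $2u_x=\rho+\xi$ and $2u_t=\rho-\xi$. By the continuity in $x$, the last identity holds for \emph{every} $x$ and almost every $t$. The product $a\,\partial_tu\,\mu$ is thus well defined, and \eqref{Sys-W} holds in the sense of distributions.

Define
$$
Jf=\frac12\int_\mT f\,dx\quad\mbox{ if }c=1,\qquad Jf=0\quad\mbox{ if }c=-1.
$$
The data of the wave equation correspond to the functions $W_0$ with $JW_0=0$.

\begin{proposition}\label{pro-rep}
There is a unique solution of \eqref{def-sol}. It has the form
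\be\label{rep}
W(t,x)=\sum_{n\ge0}c^n\int_\mT W_0(x-t+s-h)\,k_n^{s,t,x}(dh),
\ee
where the $k_n^{s,t,x}$ are non-negative measures whose masses add up to $1$, and
$$
k_0^{s,t,x}=d_{s,t}(x)\,\delta_0,\qquad d_{s,t}(x)=\exp\Big(-\frac12\int_{x-t+s}^xa(t-x+z,z)\,\mu(dz)\Big).
$$
Moreover, the following holds for every $T>0$.
\begin{enumerate}
\item[(i)] There are measures $m_n\ll\nu^{*n}$, depending only on $\mu$, $\Lambda$, and $T$, such that $k_n^{s,t,x}\le m_n$ for $t-s\le T$. The measure $m=\sum_{n\ge0}m_n$ is finite, and $\sum_{n\ge1}m_n\le C\,\nu*m$ for some $C$.
\item[(ii)] If $a\ge\lambda>0$, there is $\eps>0$, depending only on $\mu$, $\lambda$, $\Lambda$, and $T$, such that $k_n^{s,t,x}\ge\eps\,\nu^{*n}$ for $2n\le t-s\le T$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may take $s=0$. Set $e(t,x,z)=\exp\big(-\frac12\int_z^xa(t-x+y,y)\,\mu(dy)\big)$. With this integrating factor, \eqref{def-sol} is equivalent to
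\be\label{Duhamel}
W(t,x)=d_{0,t}(x)W_0(x-t)+\frac c2\int_{x-t}^xe(t,x,z)\,a(t-x+z,z)\,W(t-x+z,-z)\,\mu(dz).
\ee
Choose $0<T_0\le1/4$ such that $\Lambda\mu(I)\le1/2$ for all intervals $I$ of length $3T_0$. For $t\le T_0$, the integral operator in \eqref{Duhamel} is a strict contraction in the supremum norm. This gives existence and uniqueness on $[0,T_0]$, and then for all times.

The $n$-th term of the Neumann series is an integral over backward paths with $n$ turns. Such a path leaves $x$ at time $t$ and moves to the left at unit speed. It jumps from $z_j$ to $-z_j$ at times $t_1>\dots>t_n$, and it reaches $x-t-2(z_1+\dots+z_n)$ at time $0$. Its weight is $\prod_j\frac12a(t_j,z_j)\mu(dz_j)$, multiplied by the factors $e$ of its $n+1$ straight pieces. Let $k_n^{0,t,x}$ be the image of this weight under the map $h=2(z_1+\dots+z_n)\in\mT$. We obtain \eqref{rep} for $t\le T_0$. It extends to all $t$ because weights are multiplied when paths are concatenated. The masses add up to $1$ since $W\equiv1$ is a solution when $c=1$.

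We prove (i) first for $T=T_0$. Cover $[-1,1]$ by finitely many intervals $I_i$ of length $T_0$, and let $\tilde I_i$ be the concentric intervals of length $3T_0$. If $x\in I_i$, all the $z_j$ belong to $\tilde I_i\cup(-\tilde I_i)$. Restrict $\frac\Lambda2\mu$ to this set and let $\nu_i$ be its image under $z\mapsto2z\in\mT$. Then $\nu_i(\mT)\le1/2$ and $\nu_i\le C\nu$, so $m_n=\sum_i\nu_i^{*n}$ has the required properties. For $T\le lT_0$, cut the time interval into $l$ equal parts and use the measures $\sum_{n_1+\dots+n_l=n}m_{n_1}*\dots*m_{n_l}$.

For (ii), keep only the paths whose first $n$ pieces are shorter than $2$. Since $t\ge2n$, the point $(z_1,\dots,z_n)$ then runs exactly once over $\mT^n$. The weight is at least a positive constant times $\prod_j\mu(dz_j)$, whose image is $(2M)^n\nu^{*n}$.
\end{proof}

By (i), we have $|W(t,1)|\le(m*|W_0|)(1-t+s)$ for $t-s\le T$. This yields the trace estimate
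\be\label{trace}
\|W(\cdot,1)\|_{L^p(s,s+T)}\le C_T\|W(s,\cdot)\|_p.
\ee
We write $W(t,\cdot)=S(t,s)W_0$.

\begin{proposition}\label{pro-S}
Let $1\le p\le+\infty$ and $t\ge s\ge0$. Then $\|S(t,s)\|_p\le1$, $S(t,s)J=JS(t,s)=J$, and, for real data,
\be\label{energy}
\|W(t,\cdot)\|_2^2=\|W_0\|_2^2-\frac12\int_s^t\int_\mT aV^2\,d\mu\,d\tau.
\ee
If $\tilde S$ is associated with $\tilde a(\tau,x)=a(s+t-\tau,x)$, then
\be\label{duality}
\|S(t,s)-J\|_p=\|\tilde S(t,s)-J\|_{p'}.
\ee
Finally,
\be\label{straight}
\|d_{s,t}\|_\infty\le\|S(t,s)-J\|_p.
\ee
\end{proposition}

\begin{proof}
For $\Phi\in C^1(\mR)$, the chain rule along the characteristics and Fubini's theorem give
$$
\int_\mT\Phi(W(t,x))\,dx-\int_\mT\Phi(W_0)\,dx=\frac12\int_s^t\int_\mT a\,\Phi'(W)V\,d\mu\,d\tau.
$$
Note that $V(\tau,-z)=-cV(\tau,z)$. If $\Phi$ is even, the right-hand side is therefore equal to
$$
-\frac14\int_s^t\int_\mT a\,\Big(\Phi'\big(cW(\tau,-z)\big)-\Phi'\big(W(\tau,z)\big)\Big)V(\tau,z)\,\mu(dz)\,d\tau.
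$$
The choice $\Phi=|\cdot|^p$, as in \cite{Haraux09,CN}, gives \eqref{energy} and the contraction property for $1<p<+\infty$. The endpoints follow by taking limits. For $c=1$, constants are solutions, and the choice $\Phi(w)=w$ shows that the mean is conserved.

Let $\tilde W$ be a solution for $\tilde a$, and apply the product rule to $W(\tau,z)\tilde W(s+t-\tau,-z)$ along the characteristics. The resulting density with respect to $\mu$ is
$$
\tfrac c2\,a(\tau,z)\big(W(\tau,-z)\tilde W(s+t-\tau,-z)-W(\tau,z)\tilde W(s+t-\tau,z)\big),
$$
which is odd in $z$. Hence $\int_\mT W(t,x)\tilde W(s,-x)\,dx=\int_\mT W(s,x)\tilde W(t,-x)\,dx$. This says that the adjoint of $S(t,s)$ is $\tilde S(t,s)$ conjugated by the reflection $x\mapsto-x$, and \eqref{duality} follows.

Let $\eta>0$ be small. Choose a set $F$ of positive measure and of diameter at most $\eta$ on which $d_{s,t}\ge\|d_{s,t}\|_\infty-\eta$. Take $W_0=\one_{F-(t-s)}$. By \eqref{rep},
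$$
|F|\,\|S(t,s)-J\|_p\ge\int_F\big(S(t,s)-J\big)W_0\,dx\ge|F|\Big(\|d_{s,t}\|_\infty-2\eta-\sum_{n\ge1}m_n([-\eta,\eta])\Big).
$$
The measure $\sum_{n\ge1}m_n$ is finite and has no atoms. Letting $\eta\to0$ gives \eqref{straight}.
\end{proof}

Solutions with data in $L^p$ are defined by density, so it is enough to work with bounded data. The operator norms above are the same for real and complex data. Since $S(t,s)-J=S(t,s)(I-J)$, the rate $\gamma_p$ is the supremum of the $\gamma$ such that $\|S(t,s)-J\|_p\le Ce^{-\gamma(t-s)}$ for all $t\ge s\ge0$. By \eqref{straight}, $\gamma_p\le\Lambda M/2$. By the Riesz--Thorin theorem,
\be\label{concave}
1/p\mapsto\gamma_p\ \mbox{ is concave and non-negative on }[0,1].
\ee

\section{Three useful lemmas}\label{sect-Lemmas}

In this section, $a\equiv1$, the boundary condition is \eqref{Dirichlet}, and $1\le p\le2$. We fix $0<\beta<1/4$ and denote by $\ell$ the uniform probability measure on $[\beta,2\beta]$. For a finite signed measure $\sigma$ on $\mR$, let $\|\sigma\|$ be its total variation and let $\|\sigma\|_{\cM_p}$ be the norm of $f\mapsto\sigma*f$ on $L^p(\mR)$. The latter norm is unchanged by affine changes of variable and by multiplication by $e^{i\tau x}$, and it is at least $|\sigma(\mR)|$. Set
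$$
\|\sigma\|_{p,*}=\sup_{0\le x\le1}\|\one_{[0,x]}\sigma\|_{\cM_p}.
$$

The first lemma provides very thin measures which are close to $\ell$ in this norm. It repeats at infinitely many scales the observation, familiar from \cite{AR}, that a number of random points of order $\log(1/\delta)$ is enough to control $1/\delta$ Fourier coefficients.

\begin{lemma}\label{lem-thin}
Let $K\ge1$ be an integer and let $0<\vartheta\le1/2$. There is a probability measure $\mu_*$ on $[\beta,2\beta]$, without atoms, such that
\be\label{cover}
\mbox{for infinitely many $n$, the support of $\mu_*$ is covered by $Kn$ intervals of length $\vartheta^n$,}
\ee
and, for all $1\le p\le2$,
\be\label{thin-norm}
\|\mu_*-\ell\|_{p,*}\le12\Big(\frac{\log(1/\vartheta)}{K}\Big)^{1/p'}.
\ee
\end{lemma}

\begin{proof}
Set $\eta=4\sqrt{\log(1/\vartheta)/K}$ and $[\sigma](\tau)=\sup_x\big|\int_{[0,x]}e^{i\tau z}\sigma(dz)\big|$. We construct probability measures $\ell_k$, whose densities are step functions and whose supports decrease, and numbers $R_0<R_1<\cdots$, such that
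\be\label{thin-ind}
[\ell_k-\ell_{k-1}](\tau)\le2\eta\ \mbox{ for all }\tau,\qquad[\ell_k-\ell_{k-1}](\tau)\le2^{-k}\eta\ \mbox{ unless }R_{k-1}<|\tau|\le R_k.
\ee
Start from $\ell_0=\ell$ and $R_0=1$.

Given $\ell_{k-1}$ and $R_{k-1}$, take a large $n\ge k$ and set $N=Kn$ and $\delta=\vartheta^n$. Divide the support of $\ell_{k-1}$ into intervals with lengths in $[\delta/2,\delta]$ on which the density is constant. Draw $N$ of these intervals independently, according to their masses. Let $\ell_k$ be the average of the uniform probability measures on the intervals drawn. Its expectation is $\ell_{k-1}$.

Set $Y(x,\tau)=\int_{[0,x]}e^{i\tau z}(\ell_k-\ell_{k-1})(dz)$. Hoeffding's inequality, applied to the real and imaginary parts, gives
$$
\mathbb P\big(|Y(x,\tau)|>\eta\big)\le4e^{-N\eta^2/4}=4\delta^4.
$$
Both measures are averages of uniform probability measures on intervals of length at least $\delta/2$. Hence $Y$ is $(4/\delta)$-Lipschitz in $x$ and $2$-Lipschitz in $\tau$, and
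\be\label{thin-tail}
|Y(x,\tau)|\le\frac8{\delta|\tau|}.
\ee
The grid with steps $\delta/N$ in $x\in[0,1]$ and $1/N$ in $|\tau|\le N/\delta$ has at most $CN^3\delta^{-2}$ points. With probability at least $1-CN^3\delta^2$, which tends to $1$ as $n\to+\infty$, we thus have $|Y|\le\eta+8/N\le2\eta$ everywhere.

Moreover, $Y(x,0)\to0$ in probability for each $x$. The convergence is uniform in $x$, because distribution functions are monotone and that of $\ell_{k-1}$ is continuous. An integration by parts then shows that $[\ell_k-\ell_{k-1}]\to0$ in probability, uniformly for $|\tau|\le R_{k-1}$. We fix a large $n$ and a suitable outcome, and then choose $R_k$ by \eqref{thin-tail}. This gives \eqref{thin-ind}.

By \eqref{thin-ind} at $\tau=0$, the distribution functions of the $\ell_k$ converge uniformly. The limit defines a probability measure $\mu_*$ without atoms. It is carried by the support of each $\ell_k$, so \eqref{cover} holds. Summing \eqref{thin-ind} gives $[\mu_*-\ell]\le3\eta$, which is \eqref{thin-norm} for $p=2$. Since $\|\mu_*-\ell\|_{1,*}\le2$, the general case follows from the Riesz--Thorin theorem.
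\end{proof}

The second lemma shows that a thin component of the damping limits the decay rate. Set $c_\beta=\beta^2/6$.

\begin{lemma}\label{lem-upper}
Let $0<w\le1$, let $K\ge1$ be an integer, and let $\mu_*$ be a probability measure on $[\beta,2\beta]$ satisfying \eqref{cover} with $\vartheta=c_\beta w/(12K)$. Assume that $\mu\ge w\mu_*$ and $\mu([\beta,1])\le1+2\log(1/\beta)$. Then
$$
(2-4\beta)\,\gamma_p\le\log\frac{(6K)^{1/p'}}{c_\beta w}.
$$
\end{lemma}

\begin{proof}
We may assume that $\gamma_p>0$. Let $0<\gamma<\gamma_p$, let $n$ be large and as in \eqref{cover}, and set $\delta=\vartheta^n$. Let $W\ge0$ be the solution starting from $W_0=\one_{(1-\delta,1)}$ at time $0$. Set $f(t)=W(t,1)$ for $t\ge0$ and $f(t)=0$ for $t<0$.

We have $\frac12e^{-\mu([\beta,1])}\ge c_\beta$. The first term of \eqref{Duhamel} gives $f\ge c_\beta\one_{(0,\delta)}$. Next, keep in \eqref{Duhamel} the paths which go from $1$ to a point $x\in[\beta,2\beta]$, jump to $-x$, and go on to $-1$ without turning. This gives
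$$
f(t)\ge c_\beta w\int f(t-2+2x)\,\mu_*(dx)=c_\beta w\,(\tilde\mu*f)(t),
$$
where $\tilde\mu$ is the image of $\mu_*$ under $x\mapsto2-2x$. By iteration,
$$
f\ge c_\beta(c_\beta w)^n\,\tilde\mu^{*n}*\one_{(0,\delta)}.
$$

Let $F$ be the support of the right-hand side. It is contained in $[(2-4\beta)n,+\infty)$. Since a sum does not depend on the order of its terms, $F$ is covered by $\binom{Kn+n-1}{n}\le(6K)^n$ intervals of length $(2n+1)\delta$. Thus
$$
|F|\le(2n+1)(6K)^n\delta=(2n+1)2^{-n}(c_\beta w)^n.
$$
For large $n$, it follows that
\be\label{upper-1}
\int_F\Big(f-\frac\delta2\Big)\,dt\ge\frac{c_\beta}2(c_\beta w)^n\delta.
\ee
On the other hand, $JW_0=\delta/2$ and $\|W_0\|_p=\delta^{1/p}$. Applying \eqref{trace} to $W-\delta/2$ on successive unit intervals, we get $\|f-\delta/2\|_{L^p(T,+\infty)}\le Ce^{-\gamma T}\delta^{1/p}$, with $C$ independent of $n$ and $T$. H\"older's inequality gives
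\be\label{upper-2}
\int_F\Big(f-\frac\delta2\Big)\,dt\le Ce^{-\gamma(2-4\beta)n}\big((2n+1)(6K)^n\big)^{1/p'}\delta.
\ee
We compare \eqref{upper-1} with \eqref{upper-2}, take $n$-th roots, and let $n\to+\infty$ and then $\gamma\to\gamma_p$.
\end{proof}

The third lemma gives the matching lower bound. It is a quantitative stability property of the damping of Castro and Cox \cite{CC}.

\begin{lemma}\label{lem-lower}
There is a constant $C_\beta$, depending only on $\beta$, such that for every $\Gamma>0$ there is $b=b(\beta,\Gamma)\in(0,\beta)$ with the following property. Assume that
$$
\mu=\frac{2\,dx}{x+b}+\sigma\ge0,
$$
where $\sigma$ is a signed measure on $[\beta,2\beta]$ without atoms and $\|\sigma\|\le1$. If $0<\gamma\le\Gamma$ and $C_\beta e^{2\gamma}\|\sigma\|_{p,*}\le1$, then $\gamma_p\ge\gamma$.
\end{lemma}

\begin{proof}
Consider a solution starting at time $0$ with $JW_0=0$, and let $u$ be the corresponding solution of \eqref{Sys-W} and \eqref{Dirichlet}. Set
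$$
f(t)=\rho(t,1)=\xi(t,1)\quad\mbox{ and }\quad g(t)=\xi(t,0).
$$
We derive a convolution equation for $f$. In this proof, $C$ denotes constants depending only on $\beta$, while $C'$ may also depend on $\mu$ and $\gamma$. Note that $\mu([\beta,1])\le1+2\log(1/\beta)$.

\medskip
$\bullet$ Step 1: The solution in terms of $f$. Set $P_x(t)=\rho(t+1-x,x)$ for $t\ge0$ and $Q_x(t)=\xi(t-1+x,x)$ for $t\ge2-2x$. Integrating \eqref{Sys-H} along the characteristics, we obtain
\be\label{sideways}
\begin{aligned}
P_x(t)&=f(t)-\frac12\int_x^1\big(P_z(t)-Q_z(t+2-2z)\big)\,\mu(dz),\\
Q_x(t)&=f(t)-\frac12\int_x^1\big(P_z(t-2+2z)-Q_z(t)\big)\,\mu(dz).
\end{aligned}
\ee
Iterating this Volterra system gives $P_x=\sfp_x*f$ and $Q_x=\sfq_x*f$, where the measures $\sfp_x$ and $\sfq_x$ solve \eqref{sideways} with $f$ replaced by $\delta_0$. They are supported in $[2x-2,0]$ and $[0,2-2x]$ respectively, and their total variations are at most $e^{\mu([x,1])}$.

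Taking absolute values in \eqref{sideways} and integrating over all of $[0,1]$, we bound $|P_x|$ and $|Q_x|$ by functions which do not depend on $x$. Since $\rho(t,x)=P_x(t-1+x)$ and $\xi(t,x)=Q_x(t+1-x)$, Minkowski's inequality gives
\be\label{observe}
E_p(t)\le C'\|f\|_{L^p(t-2,t+2)}\quad\mbox{ for }t\ge2.
\ee

\medskip
$\bullet$ Step 2: An identity along the characteristics. Set $H=(x+b)\xi-u$. Along almost every line on which $t-x$ is constant, we have $d\xi=u_t\,d\mu$ and $du=\rho\,dx$. Since $\xi-\rho=-2u_t$,
\be\label{dH}
dH=(x+b)u_t\,d\mu-2u_t\,dx=(x+b)u_t\,d\sigma.
\ee
We integrate from $x=0$ to $x=1$, where $u$ vanishes. For almost every $t\ge2$, this yields
\be\label{eq-1}
(1+b)f(t)-b\,g(t-1)=(\omega_1*f)(t),\qquad\omega_1=\frac12\int(x+b)\big(\delta_{2-2x}*\sfp_x-\sfq_x\big)\,\sigma(dx).
\ee
The measure $\omega_1$ is supported in $[0,2]$. We claim that
\be\label{omega1}
\|\omega_1\|_{\cM_p}\le C\|\sigma\|_{p,*}.
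\ee
Indeed, by \eqref{sideways} and the product rule, for $x\ge\beta$ we can write
$$
(x+b)\sfp_x=(1+b)\delta_0+\int_x^1\dot\sfp_z\,(dz+\mu(dz)),
$$
with measures $\dot\sfp_z$ such that $\|\dot\sfp_z\|\le C$. Set $\Sigma_z=\int_{[0,z]}\delta_{2-2x}\,\sigma(dx)$. This is an affine image of $\one_{[0,z]}\sigma$, so $\|\Sigma_z\|_{\cM_p}\le\|\sigma\|_{p,*}$. By Fubini's theorem,
$$
\int(x+b)\,\delta_{2-2x}*\sfp_x\,\sigma(dx)=(1+b)\Sigma_1+\int_\beta^1\Sigma_z*\dot\sfp_z\,(dz+\mu(dz)).
$$
The term containing $\sfq_x$ is treated in the same way, with $\Sigma_z$ replaced by $\sigma([0,z])\delta_0$. This proves \eqref{omega1}.

\medskip
$\bullet$ Step 3: Elimination of $g$. By \eqref{dH}, $H(t,x)=b\,g(t-x)$ for $0\le x\le\beta$ and $t\ge x$. Moreover,
$$
(\partial_x-\partial_t)\frac u{x+b}=\frac H{(x+b)^2}.
$$
Integrating along $x\mapsto(t-x,x)$, we get
$$
\frac{u(t-\beta,\beta)}{\beta+b}=\int_0^\beta\frac{b\,g(t-2x)}{(x+b)^2}\,dx\quad\mbox{ for }t\ge2\beta.
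$$
We apply $1+2b\,\partial_t$ to this identity and integrate by parts in $x$. The result is
\be\label{eq-2}
\frac{(u+2bu_t)(t-\beta,\beta)}{\beta+b}=g(t)+(\omega_2*g)(t),
\ee
where $\omega_2$ is the measure on $[0,2\beta]$ defined by
$$
(\omega_2*g)(t)=\int_0^\beta\Big(\frac b{(x+b)^2}-\frac{2b^2}{(x+b)^3}\Big)g(t-2x)\,dx-\frac{b^2}{(\beta+b)^2}\,g(t-2\beta).
$$
By the change of variable $x+b=by$ and dominated convergence,
\be\label{omega2}
\lim_{b\to0}\int e^{\Gamma t}\,|\omega_2|(dt)=\int_1^{+\infty}\big|y^{-2}-2y^{-3}\big|\,dy=\frac12.
\ee
We have $2u(\cdot,\beta)=-\int_\beta^1(\rho+\xi)\,dx$ and $2u_t=\rho-\xi$. By Step 1, for $t\ge2$ the left-hand side of \eqref{eq-2} at time $t-1$ is therefore equal to $(\omega_3*f)(t)$, for a measure $\omega_3$ supported in $[0,2]$ with $\|\omega_3\|\le C$.

We now convolve \eqref{eq-1} with $\delta_0+\omega_2$ and use \eqref{eq-2}. For almost every $t\ge3$, we obtain
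\be\label{eq-f}
f=\omega*f,\qquad\omega=-\omega_2+\frac1{1+b}\Big((\delta_0+\omega_2)*\omega_1+b\,\omega_3\Big).
\ee

\medskip
$\bullet$ Step 4: Conclusion. Write $\omega^\gamma=e^{\gamma t}\omega$, and similarly for the $\omega_i$. By \eqref{omega2}, we can choose $b$, depending only on $\beta$ and $\Gamma$, such that $\|\omega_2^\gamma\|\le2/3$ and $b\|\omega_3^\gamma\|\le1/12$ for $0<\gamma\le\Gamma$.

On $[0,2]$, we have $e^{\gamma t}=e^{2\gamma}e^{-\gamma|t-2|}$. The function $e^{-\gamma|t-2|}$ is the average of $e^{i\tau(t-2)}$ with respect to a probability measure in $\tau$. Hence, by \eqref{omega1},
$$
\|\omega_1^\gamma\|_{\cM_p}\le e^{2\gamma}\|\omega_1\|_{\cM_p}\le Ce^{2\gamma}\|\sigma\|_{p,*}\le\frac1{20},
$$
provided that $C_\beta\ge20C$. It follows that $\|\omega^\gamma\|_{\cM_p}\le\frac23+\frac53\cdot\frac1{20}+\frac1{12}=\frac56$. Since $\omega$ is supported in $[0,3]$, equation \eqref{eq-f} implies, for every $T>3$,
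$$
\|e^{\gamma t}f\|_{L^p(0,T)}\le\|e^{\gamma t}f\|_{L^p(0,3)}+\frac56\|e^{\gamma t}f\|_{L^p(0,T)}.
$$
Together with \eqref{trace}, this gives $\|e^{\gamma t}f\|_{L^p(\mR_+)}\le C'E_p(0)$. By \eqref{observe}, $E_p(t)\le C'e^{-\gamma t}E_p(0)$. Since the equation is autonomous, $\gamma_p\ge\gamma$.
\end{proof}

\section{Prescribed decay rates for the Dirichlet boundary condition}\label{sect-profile}

In this section, we prove Theorem~\ref{thm-profile}. Each thin component of the damping contributes one affine function of $1/p$, and the decay rate is close to the minimum of these functions.

\subsection{Proof of Theorem \ref{thm-profile}(i)}
Finiteness and concavity were obtained at the end of Section~\ref{sect-WP}. Since $a\equiv1$, \eqref{duality} gives $\gamma_p=\gamma_{p'}$. \qed

\subsection{Proof of Theorem \ref{thm-profile}(ii)}
By symmetry, it is enough to consider $1\le p\le2$. Set $\theta=1/p'\in[0,1/2]$, so that $\varphi(1/p)=\varphi(\theta)$. On $[0,1/2]$, the function $\varphi$ is continuous, concave, non-negative, and non-decreasing. By slightly raising finitely many of its supporting lines, we find $A_j>0$ and $B_j\ge0$, $1\le j\le L$, such that
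$$
\psi(\theta):=\min_{1\le j\le L}(A_j+B_j\theta)\quad\mbox{ satisfies }\quad|\psi-\varphi|\le\frac\eps2\ \mbox{ on }[0,1/2].
$$
Fix $0<\beta<1/4$ such that $\psi/(1-2\beta)\le\psi+\eps/4$ on $[0,1/2]$. In what follows, the constants $C$ do not depend on $G$ or $p$.

For large $G$, set
$$
w_j=e^{-2GA_j},\qquad K_j=\lceil e^{2GB_j}\rceil,\qquad\vartheta_j=\frac{c_\beta w_j}{12K_j}.
$$
Let $\mu_{*,j}$ be given by Lemma~\ref{lem-thin} for $(K_j,\vartheta_j)$, and let $b$ be given by Lemma~\ref{lem-lower} for $\Gamma=G\psi(1/2)$. Define
$$
\sigma=\sum_{j=1}^Lw_j(\mu_{*,j}-\ell)\quad\mbox{ and }\quad\mu=\frac{2\,dx}{x+b}+\sigma.
$$
Since $A_j>0$, we have $\sum_jw_j\le\beta/2$ for large $G$. Then $\|\sigma\|\le1$ and $\mu([\beta,1])\le1+2\log(1/\beta)$. Since $2/(x+b)\ge3/2$ on $[0,1]$, we also have
$$
\mu\ge dx+\sum_{j=1}^Lw_j\mu_{*,j}.
$$

Applying Lemma~\ref{lem-upper} to each $j$, we get
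\be\label{profile-up}
\gamma_p\le\frac{2G\psi(\theta)+C}{2-4\beta}\le G\Big(\psi(\theta)+\frac\eps4\Big)+C.
\ee
On the other hand, $\log(1/\vartheta_j)\le CG$, and \eqref{thin-norm} gives
$$
\|\sigma\|_{p,*}\le C\sqrt G\,\sum_{j=1}^Le^{-2G(A_j+B_j\theta)}\le C\sqrt G\,e^{-2G\psi(\theta)}.
$$
For $\gamma=G\psi(\theta)-\log G$ and large $G$, we thus have $C_\beta e^{2\gamma}\|\sigma\|_{p,*}\le CG^{-3/2}\le1$. If $\gamma>0$, Lemma~\ref{lem-lower} yields
\be\label{profile-low}
\gamma_p\ge G\psi(\theta)-\log G,
\ee
and this inequality is trivial if $\gamma\le0$. For large $G$, \eqref{profile-up} and \eqref{profile-low} imply $|\gamma_p/G-\psi(\theta)|\le\eps/2$ for all $\theta\in[0,1/2]$. The conclusion follows. \qed

\section{Criteria for the exponential decay}\label{sect-criteria}

In this section, we prove Theorem~\ref{thm-criteria}. The decay estimates below depend on $a$ only through $\lambda$ and $\Lambda$, so we may take the initial time to be $0$.

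\subsection{Proof of Theorem \ref{thm-criteria}(i)}
For both boundary conditions, the stated condition means that
$$
\kappa:=\inf_{n\ge1}\big(1-c\,\hat\nu(n)\big)>0.
$$

Assume that $\kappa>0$, and let $W_0$ be real with $JW_0=0$. Following \cite{Haraux89,AT}, we compare $W$ with the undamped solution $W^0(t,x)=W_0(x-t)$. Set $V^0(t,x)=cW^0(t,-x)-W^0(t,x)$, and let $\|\cdot\|_\mu$ be the norm of $L^2((0,2)\times\mT,dt\otimes\mu)$. By \eqref{def-nu} and Parseval's identity,
$$
\|V^0\|_\mu^2=2M\int_\mT\|cW_0(\cdot-h)-W_0\|_2^2\,\nu(dh)\ge4M\kappa\|W_0\|_2^2.
$$
Here the zero mode is absent if $c=1$, while $1-c\,\hat\nu(0)=2\ge\kappa$ if $c=-1$. By \eqref{def-sol}, for every $x$,
$$
\|W(\cdot,x)-W^0(\cdot,x)\|_{L^2(0,2)}\le\frac\Lambda2\int_\mT\|V(\cdot,z)\|_{L^2(0,2)}\,\mu(dz)\le\frac\Lambda2\sqrt{2M}\,\|V\|_\mu.
$$
Hence $\|V^0\|_\mu\le(1+2\Lambda M)\|V\|_\mu$, and \eqref{energy} gives
$$
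\|W(2,\cdot)\|_2^2\le\Big(1-\frac{2\lambda M\kappa}{(1+2\Lambda M)^2}\Big)\|W_0\|_2^2.
$$
Thus $\gamma_2>0$. By \eqref{concave}, $\gamma_p>0$ for $1<p<+\infty$.

Assume now that $c\,\hat\nu(n_j)\to1$ for some integers $n_j\ge1$. Then $ce^{-i\pi n_jh}\to1$ in $L^1(\nu)$. For each $n$, it follows that $c^ne^{-i\pi n_jh}\to1$ in $L^1(\nu^{*n})$, and hence in $L^1(m_n)$, since $m_n\ll\nu^{*n}$ and these functions are bounded. Take $W_0(x)=e^{i\pi n_jx}$ and fix $t$. By \eqref{rep} and the finiteness of $m$,
$$
\sup_x|W(t,x)-W_0(x-t)|\le\sum_{n\ge0}\int_\mT|c^ne^{-i\pi n_jh}-1|\,m_n(dh)\to0\quad\mbox{ as }j\to+\infty.
$$
Therefore $\|S(t,0)-J\|_p\ge1$ for all $t$, and $\gamma_p=0$. \qed

\subsection{Proof of Theorem \ref{thm-criteria}(ii) and (iii)}
We use the following standard fact:
\be\label{spread}
\mbox{if some $\nu^{*n}$ is not singular, then $\nu^{*N}\ge\eps_0\,dh$ for some $\eps_0>0$ and all large $N$.}
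\ee
Indeed, $\nu^{*n}$ then dominates a non-zero bounded function $g\ge0$. The function $g*g$ is continuous, so it is bounded below by a positive constant on an arc. A further convolution power is bounded below on all of $\mT$, and this bound is preserved by convolution with $\nu$.

\medskip
$\bullet$ Step 1: Sufficiency. Let $c=1$ and let $N$ be as in \eqref{spread}. By Proposition~\ref{pro-rep}(ii), the probability measure $\sum_nk_n^{0,2N,x}$ dominates $\eps$ times the uniform probability measure, for some $\eps>0$ independent of $x$. If $JW_0=0$, this uniform part does not contribute to \eqref{rep}, and
\be\label{Doeblin}
\|S(2N,0)W_0\|_\infty\le(1-\eps)\|W_0\|_\infty.
\ee

Let $c=-1$, and assume that $\nu^{*n}$ and $\nu^{*n'}$ both dominate a measure $\nu_0\ge0$, $\nu_0\ne0$, with $n$ even and $n'$ odd. Set $N=\max\{n,n'\}$. The measures $k_n^{0,2N,x}$ and $k_{n'}^{0,2N,x}$ dominate the same positive multiple of $\nu_0$. These two parts cancel in \eqref{rep}, so \eqref{Doeblin} holds again.

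Iterating \eqref{Doeblin} gives $\gamma_\infty>0$. The constants are the same for $\tilde a$, so \eqref{duality} gives $\gamma_1>0$.

\medskip
$\bullet$ Step 2: Necessity, and proof of (iii). Assume that the condition in (ii) fails. Then all the $\nu^{*n}$ are singular; for $c=-1$, this follows from \eqref{spread}. The set
$$
\mathcal B=\{W_0\in L^\infty(\mT;\mR):\ \|W_0\|_\infty\le1,\ JW_0=0\}
$$
is complete for the $L^1$-distance. For $k\ge1$, let
$$
\mathcal O_k=\{W_0\in\mathcal B:\ \|S(k,0)W_0\|_\infty>1-1/k\}.
$$
This set is open in $\mathcal B$, because $S(k,0)$ is continuous on $L^1$ and the $L^\infty$-norm is lower semicontinuous on $L^1$. We show that it is dense.

Let $m$ be given by Proposition~\ref{pro-rep}(i) for $T=k$. It is singular. By our assumption, there is a Borel function $\chi:\mT\to\{-1,1\}$ such that, for every $n$, $\chi=c^n$ holds $m_n$-almost everywhere. Given $\eta>0$, the theorems of Lusin and Urysohn provide a continuous function $\phi:\mT\to[-1,1]$ such that
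$$
\|\phi\|_1\le\eta\quad\mbox{ and }\quad\int_\mT|\phi(y-h)-\chi(h)|\,m(dh)<\eta
$$
for $y=0$, and hence for all small $y$. Given $W_0\in\mathcal B$, set $W_1=\phi+(1-|\phi|)W_0$. Then $|W_1|\le1$, $\|W_1-W_0\|_1\le2\eta$, $|JW_1|\le\eta$, and
$$
|W_1(y-h)-\chi(h)|\le2|\phi(y-h)-\chi(h)|.
$$
By \eqref{rep}, $\big(S(k,0)W_1\big)(k+y)\ge1-2\eta$ for all small $y$. For small $\eta$, the function $(W_1-JW_1)/(1+\eta)$ therefore belongs to $\mathcal O_k$, and it tends to $W_0$ in $L^1$ as $\eta\to0$.

By Baire's theorem, there is $W_0\in\bigcap_k\mathcal O_k$. Since $E_\infty$ does not increase, the corresponding solution satisfies $E_\infty\equiv1$. This proves (iii) and shows that $\gamma_\infty=0$. The argument applies to $\tilde a$ as well. By \eqref{duality}, $\|S(t,0)-J\|_1\ge1$ for all $t$, and $\gamma_1=0$. \qed

\section{Decay rates independent of $p$ and Cantor dampings}\label{sect-constant}

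\subsection{Proof of Theorem \ref{thm-constant}}
Let $p$ and $\tilde p$ be two exponents in the range under consideration. It suffices to prove that $\gamma_p\ge\gamma$ whenever $0<\gamma<\gamma_{\tilde p}$.

There is $N\ge1$ such that the convolution by $\nu^{*N}$ maps $L^p$ to $L^{\tilde p}$ and $L^{\tilde p}$ to $L^p$. In case (ii), this holds because $\nu^{*N}$ has a bounded density for large $N$. In case (i), we interpolate the assumption with the trivial bounds on $L^1$ and $L^\infty$. Each convolution by $\nu$ then lowers the reciprocal of the exponent by a fixed amount, as long as the exponent stays in a compact subset of $(1,+\infty)$.

Fix $s\ge0$, and write
$$
S(s+j,s+j-1)-J=D_j+K_j,\qquad D_jf(x)=d_{s+j-1,s+j}(x)f(x-1).
$$
By Proposition~\ref{pro-rep}(i), and since $\nu*dh=dh$, there is a finite measure $\tilde m$, independent of $s$ and $j$, such that
$$
|K_jf(x)|\le(\nu*\tilde m*|f|)(x-1).
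$$
A product of $l$ consecutive operators $D_j$ is a translation followed by the multiplication by some $d_{t,t+l}$. By \eqref{straight} for the exponent $\tilde p$, we have $\|d_{t,t+l}\|_\infty\le Ce^{-\gamma l}$. Consider a product $\Pi$ of $l$ consecutive factors $D_j$ or $K_j$, of which exactly $n\le2N$ are of type $K$. It follows that
\be\label{word}
|\Pi f(x)|\le Ce^{-\gamma l}\,\big(\nu^{*n}*\tilde m^{*n}*|f|\big)(x-l)\quad\mbox{ for almost every }x.
\ee
There are at most $(l+1)^n$ such products on a given time interval.

We now expand
$$
S(s+l,s)-J=(D_l+K_l)\cdots(D_1+K_1).
$$
By \eqref{word}, the terms with fewer than $2N$ factors of type $K$ contribute at most $C(l+1)^{2N}e^{-\gamma l}$ to the norm on $L^p$. In the other terms, let $i$ be the index of the $N$-th factor of type $K$, and let $j+1$ be the index of the $N$-th such factor counted from the end. These terms add up to
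$$
\sum_{i\le j}\Pi''_j\,(D_j+K_j)\cdots(D_{i+1}+K_{i+1})\,\Pi'_i,
$$
where $\Pi'_i$ and $\Pi''_j$ are sums of products of lengths $i$ and $l-j$ with exactly $N$ factors of type $K$. By \eqref{word} and the choice of $N$,
$$
\|\Pi'_i\|_{L^p\to L^{\tilde p}}\le C(l+1)^Ne^{-\gamma i},\qquad\|\Pi''_j\|_{L^{\tilde p}\to L^p}\le C(l+1)^Ne^{-\gamma(l-j)}.
$$
The middle factor is $S(s+j,s+i)-J$, or the identity if $i=j$, and its norm on $L^{\tilde p}$ is at most $Ce^{-\gamma(j-i)}$. Therefore
$$
\|S(s+l,s)-J\|_p\le C(l+1)^{2N+2}e^{-\gamma l},
$$
with $C$ independent of $s$ and $l$. This gives $\gamma_p\ge\gamma$. \qed

\subsection{Proof of Corollary \ref{cor-Cantor}}
We use four known results.
\begin{enumerate}
\item[(a)] For $0<r<1/2$, the convolution by $\mu_r$ maps $L^2(\mR/\mZ)$ to $L^q(\mR/\mZ)$ for some $q>2$. This is due to Oberlin \cite{Oberlin} for $r=1/3$ and to Christ \cite{Christ} in general.
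\item[(b)] For $r$ outside a set of Hausdorff dimension zero, the Fourier transform of $\mu_r$ is $O(|\tau|^{-\alpha})$ for some $\alpha=\alpha(r)>0$. This is the Erd\H{o}s--Kahane theorem, see \cite{PSS,Shmerkin}.
\item[(c)] If $1/r>2$ is a Pisot number, the Fourier transform of $\mu_r$ does not tend to zero at infinity, see \cite{Salem}.
\item[(d)] A convergent infinite convolution of discrete probability measures on $\mR$ is either absolutely continuous or singular \cite{JW}.
\end{enumerate}

The measure $\mu_r$ is symmetric about $1/2$, so $\nu$ is its image under $x\mapsto2x\in\mT$, and
$$
|\hat\nu(n)|=\prod_{k\ge0}\big|\cos\big(\pi n(1-r)r^k\big)\big|.
$$
For each $n\ge1$, one of the numbers $n(1-r)r^k$ lies in $(r/2,1/2]$. Hence $|\hat\nu(n)|\le\cos(\pi r/2)<1$. By Theorem~\ref{thm-criteria}(i), Theorem~\ref{thm-constant}(i), and (a), we have $\gamma_p=\gamma_2>0$ for $1<p<+\infty$. Assertion (i) follows from (b) and Theorem~\ref{thm-constant}(ii).

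Let $1/r$ be a Pisot number. By (c) and (d), every $\mu_r^{*n}$ is singular, and so is every $\nu^{*n}$. Theorem~\ref{thm-criteria}(ii) gives $\gamma_1=\gamma_\infty=0$ under \eqref{Dirichlet}. This includes the case where $1/r$ is an integer.

It remains to treat \eqref{Neumann} when $N=1/r\ge3$ is an integer. The measure $\nu^{*n}$ is the law of $h=2(X_1+\dots+X_n)$, where the digits of the $X_j$ in base $N$ are independent and uniform in $\{0,N-1\}$. Multiplication by $N$ modulo $1$ shifts these digits. By the ergodic theorem,
$$
\lim_{L\to+\infty}\frac1L\sum_{k=0}^{L-1}e^{i\pi N^kh}=\hat\nu(1)^n\quad\mbox{ for $\nu^{*n}$-almost every }h.
$$
The product formula shows that $0<|\hat\nu(1)|<1$, so these limits are distinct for distinct $n$. The measures $\nu^{*n}$ are therefore mutually singular, and Theorem~\ref{thm-criteria}(ii) gives $\gamma_1=\gamma_\infty=0$. \qed

\begin{thebibliography}{99}

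\bibitem{AR} N. Alon and Y. Roichman, \emph{Random Cayley graphs and expanders}, Random Structures Algorithms \textbf{5} (1994), 271--284.

\bibitem{AHT} K. Ammari, A. Henrot, and M. Tucsnak, \emph{Asymptotic behaviour of the solutions and optimal location of the actuator for the pointwise stabilization of a string}, Asymptot. Anal. \textbf{28} (2001), 215--240.

\bibitem{AT} K. Ammari and M. Tucsnak, \emph{Stabilization of second order evolution equations by a class of unbounded feedbacks}, ESAIM Control Optim. Calc. Var. \textbf{6} (2001), 361--386.

\bibitem{BRT} A. Bamberger, J. Rauch, and M. Taylor, \emph{A model for harmonics on stringed instruments}, Arch. Rational Mech. Anal. \textbf{79} (1982), 267--290.

\bibitem{Bhattacharya} R. N. Bhattacharya, \emph{Speed of convergence of the $n$-fold convolution of a probability measure on a compact group}, Z. Wahrsch. Verw. Gebiete \textbf{25} (1972), 1--10.

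\bibitem{CC} C. Castro and S. J. Cox, \emph{Achieving arbitrarily large decay in the damped wave equation}, SIAM J. Control Optim. \textbf{39} (2001), 1748--1755.

\bibitem{CN} Y. Chitour and H.-M. Nguyen, \emph{Exponential decay of solutions of damped wave equations in one dimensional space in the $L^p$ framework for various boundary conditions}, arXiv preprint, December 2022.

\bibitem{Christ} M. Christ, \emph{A convolution inequality concerning Cantor--Lebesgue measures}, Rev. Mat. Iberoamericana \textbf{1} (1985), no.~4, 79--83.

\bibitem{CoronNg} J.-M. Coron and H.-M. Nguyen, \emph{Dissipative boundary conditions for nonlinear 1-D hyperbolic systems: sharp conditions through an approach via time-delay systems}, SIAM J. Math. Anal. \textbf{47} (2015), 2220--2240.

\bibitem{GHR} C. C. Graham, K. E. Hare, and D. L. Ritter, \emph{The size of $L^p$-improving measures}, J. Funct. Anal. \textbf{84} (1989), 472--495.

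\bibitem{Haraux89} A. Haraux, \emph{Une remarque sur la stabilisation de certains syst\`emes du deuxi\`eme ordre en temps}, Portugal. Math. \textbf{46} (1989), 245--258.

\bibitem{Haraux09} A. Haraux, \emph{$L^p$ estimates of solutions to some non-linear wave equations in one space dimension}, Int. J. Math. Model. Numer. Optim. \textbf{1} (2009), 146--152.

\bibitem{JW} B. Jessen and A. Wintner, \emph{Distribution functions and the Riemann zeta function}, Trans. Amer. Math. Soc. \textbf{38} (1935), 48--88.

\bibitem{Kac} M. Kac, \emph{A stochastic model related to the telegrapher's equation}, Rocky Mountain J. Math. \textbf{4} (1974), 497--509.

\bibitem{KMJC} M. Kafnemer, B. Mebkhout, F. Jean, and Y. Chitour, \emph{$L^p$-asymptotic stability of 1D damped wave equations with localized and linear damping}, ESAIM Control Optim. Calc. Var. \textbf{28} (2022).

\bibitem{NRL} A. F. Neves, H. de Souza Ribeiro, and O. Lopes, \emph{On the spectrum of evolution operators generated by hyperbolic systems}, J. Funct. Anal. \textbf{67} (1986), 320--344.

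\bibitem{Oberlin} D. M. Oberlin, \emph{A convolution property of the Cantor--Lebesgue measure}, Colloq. Math. \textbf{47} (1982), 113--117.

\bibitem{PSS} Y. Peres, W. Schlag, and B. Solomyak, \emph{Sixty years of Bernoulli convolutions}, Fractal geometry and stochastics II, Progr. Probab., vol.~46, Birkh\"auser, 2000, pp.~39--65.

\bibitem{Salem} R. Salem, \emph{Algebraic numbers and Fourier analysis}, D. C. Heath, Boston, 1963.

\bibitem{Sarnak} P. Sarnak, \emph{Spectra of singular measures as multipliers on $L^p$}, J. Funct. Anal. \textbf{37} (1980), 302--317.

\bibitem{Shmerkin} P. Shmerkin, \emph{On the exceptional set for absolute continuity of Bernoulli convolutions}, Geom. Funct. Anal. \textbf{24} (2014), 946--958.

\bibitem{WP} N. Wiener and H. R. Pitt, \emph{On absolutely convergent Fourier--Stieltjes transforms}, Duke Math. J. \textbf{4} (1938), 420--436.

\bibitem{Zafran} M. Zafran, \emph{On the spectra of multipliers}, Pacific J. Math. \textbf{47} (1973), 609--626.

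\end{thebibliography}

\end{document}
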